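\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\SeqStr}{\mathsf{SeqStr}}
\newcommand{\SLfrag}{\mathsf{SeqStr}_{\mathsf{SL}}}
\newcommand{\dg}{\mathord{\dagger}}
\newcommand{\Seq}{\mathit{Seq}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Suf}{\mathrm{Suf}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\inr}{\mathrm{in}}
\newcommand{\opnth}{\mathsf{nth}}
\newcommand{\opjoin}{\mathsf{join}}
\newcommand{\opsplit}{\mathsf{split}}
\newcommand{\opfilter}{\mathsf{filter}}
\newcommand{\opmatch}{\mathsf{matchAll}}
\newcommand{\take}{\mathsf{take}}
\newcommand{\drop}{\mathsf{drop}}
\newcommand{\strlen}{\mathsf{strlen}}
\newcommand{\seqlen}{\mathsf{seqlen}}

\title{A Short Decidability Proof for the\\ Straight-Line Theory of String Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
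\institute{}

\begin{document}
\maketitle

\begin{abstract}
Programs often split a string into a sequence of strings, read or update the sequence by position, and join it again. Hu, Chen, R\"ummer, Song and Wu introduced a theory of string sequences with such operations and proved that satisfiability is decidable for its straight-line fragment. Their proof computes pre-images of cost-enriched automata, operation by operation, and passes them to an earlier decision procedure for strings with integers. We give a shorter, self-contained proof of the same theorem. The values of all terms of a formula are written one after another, each in its own colour, with every cut position guessed. Counting the letters of this word suffices to check the guesses and the arithmetic constraints, and one product construction shows that the possible counts are those of a regular language. The only results assumed are textbook closure properties of finite automata and transducers, Parikh's theorem for regular languages, and the decidability of linear integer arithmetic.
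\end{abstract}

\section{Introduction}

Text-processing code moves back and forth between strings and lists of strings. It cuts a line into fields, selects or overwrites some of them, and glues the result together. A path through such code gives a constraint that mixes strings, string sequences and integers.

Hu, Chen, R\"ummer, Song and Wu~\cite{HCRSW} designed the logic $\SeqStr$ for these constraints. Its satisfiability problem is undecidable. Their main theorem is that the problem becomes decidable for the \emph{straight-line} fragment $\SLfrag$, in which the equalities form an acyclic system of definitions.

Their proof encodes sequences as strings and extends the decision procedure of Chen et al.~\cite{CHH20}. That procedure works with cost-enriched finite automata, which carry integer registers. It needs a notion of pre-image in which registers are distributed over the arguments of an operation and new registers account for the integer arguments. Hu et al.\ construct such pre-images separately for the read, write and subsequence operations. They also build transducers for the other operations, including one for longest matching whose states contain two sets of states.

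\smallskip
\noindent\emph{Contributions.}
We prove the decidability of the whole of $\SLfrag$ without cost-enriched automata and without appeal to any decision procedure for string constraints. The proof rests on two observations.

First, no automaton needs to handle an index. Read, write and subsequence can be expressed by taking prefixes and suffixes, and a prefix or suffix of a given sequence is determined by its length. We therefore guess it freely and check its length at the end, with the rest of the arithmetic.

Second, this final check depends only on letter counts. We write the values of all terms into one word, using a single kind of step: run a finite transducer on the word written so far and append its output. The resulting words need not form a regular language, since the same data is read many times. But if the order of the output letters is ignored, two passes over the same word can be made simultaneously. So all the steps collapse into one transducer (Lemma~\ref{lem:append}), and Parikh's theorem applies.

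The theorem is due to Hu et al., and the techniques used here are classical; Section~\ref{sec:related} gives their sources. Our contribution is the short route from these techniques to the theorem. We make no claim about efficiency.

\smallskip
\noindent\emph{Organization.}
Section~\ref{sec:prelim} states the facts we assume, and Section~\ref{sec:example} shows the method on a small formula. The logic is recalled in Section~\ref{sec:logic}. Section~\ref{sec:proc} contains the entire proof. Sections~\ref{sec:related} and~\ref{sec:conc} cover earlier work and conclude.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Transducers.}
All alphabets are finite, and $\varepsilon$ is the empty word. A \emph{transducer} is a nondeterministic finite automaton in which each transition reads one letter or $\varepsilon$ and outputs a word. We write $T(w)$ for the set of outputs of the accepting runs of $T$ on $w$, and $T(L)=\bigcup_{w\in L}T(w)$. The input-output relation of a transducer is called \emph{rational}, and we use the same name for both. A partial function is rational if its graph is. We write $T'\circ T$ for $T$ followed by $T'$, put $\Id(K)=\{(w,w)\mid w\in K\}$, and omit the braces of singleton languages. The language of a regular expression $e$ is $\Lang(e)$.

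Besides the closure of regular languages under Boolean operations, concatenation and star, we use the following, all of which is effective~\cite[Ch.~III]{Berstel}.
\begin{description}
\item[(F1)] Morphisms are rational, and so are $\Id(K)$ and $K\times K'$ for regular $K,K'$. Rational relations are closed under union, componentwise concatenation, star, inverse and composition. They map regular languages to regular languages.
\end{description}

\noindent\textbf{Letter counts.}
The \emph{Parikh image} $\Psi(w)\in\mathbb{N}^\Delta$ of a word $w\in\Delta^*$ lists the number of occurrences of each letter, and $\Psi(L)=\{\Psi(w)\mid w\in L\}$. LIA stands for linear integer arithmetic.
\begin{description}
\item[(F2)] For a regular language $K$ one can compute an LIA formula that defines $\Psi(K)$~\cite{Parikh}. Satisfiability of LIA formulas is decidable~\cite{Presburger}.
\end{description}

\section{Motivating Example}\label{sec:example}

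Suppose a program executes \texttt{t = s.slice(0,i).concat(s)} on a nonempty array $s$ of strings, with $i\ge0$. Can $t$ have exactly $2i+1$ elements? The constraint is
\[
t=s[0,i]\cdot s\ \wedge\ \seqlen(t)=i+i+1 .
\]
Write a sequence as a word by ending each element with $\dg$. Forget $i$ for the moment, and cut $s$ anywhere into two sequences, $s=pr$. Now write down $s$, the guessed slice $p$, and $t$, in colours $1$, $2$ and $3$:
\[
(pr)_1\,(p)_2\,(ppr)_3 .
\]
These words do not form a regular language. However, each has the same letter counts as $g(p)\,g'(r)$, where $g$ and $g'$ are the morphisms $a\mapsto a_1a_2a_3a_3$ and $a\mapsto a_1a_3$, and the words $g(p)\,g'(r)$ do form a regular language. Let $\ell_c$ count the letters $\dg$ of colour $c$. The guess was right exactly when $\ell_2=\min(i,\ell_1)$, and the question is whether $\ell_3=2i+1$ can hold as well. This is decidable by (F2). The general proof follows the same pattern.

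\section{A Theory of String Sequences ($\SeqStr$)}\label{sec:logic}

We recall the logic of~\cite[Sect.~4]{HCRSW}. \emph{Strings} are words over an alphabet $\Sigma$, and \emph{sequences} are finite lists of strings. Both can be concatenated. Their lengths are given by $\strlen$ and $\seqlen$, the latter counting elements.

\smallskip
\noindent\emph{Operations.}
Let $s=(u_0,\dots,u_{m-1})$.
\begin{itemize}
\item The read $\opnth(s,i)$ is $u_i$. It is defined only for $0\le i<m$.
\item The subsequence $s[i,j]$ lists the $u_k$ with $i\le k<\min(i+j,m)$. It is defined only for $0\le i<m$ and $j\ge0$.
\item The write $s[i\to u]$ is $s$ with $u_i$ changed to $u$ if $0\le i<m$, and is $s$ otherwise.
\item $\opjoin_v(s)=u_0vu_1v\cdots vu_{m-1}$, which is $\varepsilon$ for $m=0$.
\item $\opfilter_e(s)$ lists, in order, the elements of $s$ that lie in $\Lang(e)$.
\item A \emph{match} is an occurrence of a word of $\Lang(e)$ as a factor. Factor a string as $u=x_1v_1\cdots x_{k-1}v_{k-1}x_k$, where each $v_i$ is the longest of the leftmost matches in $x_iv_i\cdots x_k$, and $x_k$ contains no match. Then $\opsplit_e(u)=(x_1,\dots,x_k)$ and $\opmatch_e(u)=(v_1,\dots,v_{k-1})$.
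\end{itemize}
This \emph{leftmost-longest factorization} exists and is unique if $\varepsilon\notin\Lang(e)$. Otherwise there is none, because $x_k$ contains $\varepsilon$, and both operations are undefined. (To ignore empty matches instead, remove $\varepsilon$ from $\Lang(e)$.)

\smallskip
\noindent\emph{Formulas.}
Integer, string and sequence terms are built from constants and variables of these three types by the first three rules below. The last rule gives the formulas, with ${\bowtie}\in\{=,\ne,<,\le,>,\ge\}$.
\begin{align*}
\mathit{it} ::={}& \mathit{it}+\mathit{it}\mid \mathit{it}-\mathit{it}\mid \strlen(\mathit{str})\mid\seqlen(\mathit{seq})\\
\mathit{str} ::={}& \mathit{str}\cdot\mathit{str}\mid\opnth(\mathit{seq},\mathit{it})\mid\opjoin_v(\mathit{seq})\\
\mathit{seq} ::={}& (\mathit{str})\mid\mathit{seq}\cdot\mathit{seq}\mid\mathit{seq}[\mathit{it}\to\mathit{str}]\mid\mathit{seq}[\mathit{it},\mathit{it}]\\
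&\mid\opfilter_e(\mathit{seq})\mid\opsplit_e(\mathit{str})\mid\opmatch_e(\mathit{str})\\
\varphi ::={}& \mathit{it}\bowtie\mathit{it}\mid\mathit{str}=\mathit{str}\mid\mathit{seq}=\mathit{seq}\mid\mathit{str}\in e\mid\varphi\wedge\varphi
\end{align*}
Here $v$ is a constant string and $(\mathit{str})$ is a one-element sequence. A \emph{solution} of $\varphi$ is an assignment under which all its terms are defined and all its conjuncts hold.

\begin{definition}[Straight-line fragment~\cite{HCRSW}]
Let every string or sequence equality of $\varphi$ have a variable on the left. The dependency graph $G_\varphi$ has an edge $x\to y$ whenever $\varphi$ contains such an equality $x=\tau$ and the string or sequence variable $y$ occurs in $\tau$ outside all integer terms. The formula belongs to $\SLfrag$ if no variable is the left-hand side of two such equalities and $G_\varphi$ is acyclic.
\end{definition}

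Circular dependence through integer terms is allowed, as in $t=s[0,\seqlen(t)]$, and the proof below covers it.

\section{The Decision Procedure}\label{sec:proc}

\begin{theorem}[Hu et al.~\cite{HCRSW}]\label{thm:main}
It is decidable whether a given $\SLfrag$ formula has a solution.
\end{theorem}

We first express the operations through concatenation and rational relations. We then turn the formula into a question about the letter counts of one language, and finally compute these counts.

\subsection{From string sequences to strings}\label{sec:enc}

Let $\Gamma=\Sigma\cup\{\dg\}$ with $\dg\notin\Sigma$. We identify the sequence $(u_0,\dots,u_{m-1})$ with the word $u_0\dg\cdots u_{m-1}\dg$. Sequences are then the words of $\Seq=(\Sigma^*\dg)^*$, their concatenation is that of words, and $\seqlen$ counts the letters $\dg$. The rational relations
\[
\Pre=\Id(\Seq)\cdot(\Seq\times\varepsilon),\qquad
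\Suf=(\Seq\times\varepsilon)\cdot\Id(\Seq)
\]
send a sequence to all sequences that are its prefixes and its suffixes, respectively.

\begin{lemma}\label{lem:rat}
The operations $u\mapsto(u)$, $\opfilter_e$, $\opjoin_v$, $\opsplit_e$ and $\opmatch_e$ are effectively rational.
\end{lemma}

\begin{proof}
Put $L=\Lang(e)$. The first three operations are, in this order,
\begin{gather*}
\Id(\Sigma^*)\cdot(\varepsilon\times\dg),\qquad
\bigl(\Id(L\dg)\cup((\Sigma^*\setminus L)\dg\times\varepsilon)\bigr)^*,\\
(\varepsilon\times\varepsilon)\ \cup\ \bigl(\Id(\Sigma^*)\cdot(\dg\times v)\bigr)^*\cdot\Id(\Sigma^*)\cdot(\dg\times\varepsilon).
\end{gather*}
The last two are empty if $\varepsilon\in L$, so assume $\varepsilon\notin L$. Let $\hat\Sigma$ be a marked copy of $\Sigma$, let $\Lambda=\Gamma\cup\hat\Sigma$, and let the morphism $h\colon\Lambda^*\to\Sigma^*$ remove marks and erase $\dg$. Record any factorization $u=x_1v_1\cdots v_{k-1}x_k$ with all $v_i\in L$ as
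\[
\hat x_1\,v_1\dg\cdots\hat x_{k-1}\,v_{k-1}\dg\,\hat x_k\ \in\ C^*,\qquad\text{where } C=\hat\Sigma\cup L\dg .
\]
The factorization fails to be leftmost-longest exactly when a match starts at a letter of some $x_i$, or a match longer than some $v_i$ starts where $v_i$ does. No word of $C$ is a prefix of another, so the prefixes of the record that lie in $C^*$ end precisely at the boundaries of its $C$-factors. The leftmost-longest records therefore form the regular language
\[
M=C^*\setminus C^*B\Lambda^*,\qquad\text{where }
B=h^{-1}(L)\cap\bigl(\hat\Sigma\Lambda^*\cup L\dg\,h^{-1}(\Sigma^+)\bigr).
\]
Thus the rational relation $\Id(M)\circ h^{-1}$ sends $u$ to its leftmost-longest record. Erasing the marked letters of that record gives $\opmatch_e(u)$. Erasing instead the letters of $\Sigma$, then removing the marks and appending $\dg$, gives $\opsplit_e(u)$.\qed
\end{proof}

Three operations have integer arguments: read, subsequence and write. We replace them by two simpler ones. Put $\clip(k,m)=\max(0,\min(k,m))$. For any integer $k$, let $\take(s,k)$ consist of the first $\clip(k,\seqlen(s))$ elements of $s$, and let $\drop(s,k)$ consist of the others. Call a straight-line formula \emph{normal} if it uses $\take$ and $\drop$ in place of the three operations. In a normal formula we allow Boolean combinations of integer comparisons as conjuncts, and call these conjuncts \emph{arithmetic}.

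\begin{proposition}\label{prop:normal}
Every $\SLfrag$ formula can be effectively turned into an equisatisfiable normal formula.
\end{proposition}

\begin{proof}
Repeatedly replace an innermost occurrence of one of the three operations as follows, and add the stated conjunct. Here $\inr(s,i)$ abbreviates $0\le i<\seqlen(s)$, and $b$ is a fresh integer variable.
\begin{itemize}
\item Replace $\opnth(s,i)$ by $\opjoin_\varepsilon(\take(\drop(s,i),1))$, and add $\inr(s,i)$.
\item Replace $s[i,j]$ by $\take(\drop(s,i),j)$, and add $\inr(s,i)\wedge j\ge0$.
\item Replace $s[i\to u]$ by $\take(s,i)\cdot\take((u),b)\cdot\drop(s,i+1)$, and add
$(\inr(s,i)\wedge b=1)\vee(\neg\inr(s,i)\wedge b=0)$.
\end{itemize}
In the first two cases the conjunct describes the domain of the operation, and on this domain the old and new terms agree. In the third case they agree for $i$ in range, and both equal $s$ for $i<0$ and for $i\ge\seqlen(s)$. Each step removes one occurrence and creates none. It keeps all arguments and leaves the dependency graph unchanged.\qed
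\end{proof}

\subsection{From formulas to letter counts}\label{sec:counts}

Fix a normal formula $\varphi$. List its distinct string and sequence subterms, including those inside integer terms, as $\tau_1,\dots,\tau_n$. Choose the order so that each term comes after its string and sequence arguments, and $x$ comes after $\tau$ whenever $x=\tau$ is a conjunct. Such an order exists: arguments are proper subterms, so a cycle of these requirements would pass through an equality and yield a cycle in $G_\varphi$.

A \emph{candidate} is a tuple $(w_1,\dots,w_n)$ of words over $\Gamma$ that satisfies the following conditions. None of them mentions an integer value.
\begin{enumerate}
\item If $\tau_i$ is a constant, $w_i$ is that constant. If $\tau_i$ is a variable that is not a left-hand side, $w_i$ lies in $\Sigma^*$ or $\Seq$, according to its type.
\item If $\tau_i$ is a variable and $\tau_i=\tau_j$ is a conjunct, $w_i=w_j$.
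\item If $\tau_i$ is $\tau_j\cdot\tau_k$, then $w_i=w_jw_k$.
\item If $\tau_i$ is $f(\tau_j)$ for an operation $f$ of Lemma~\ref{lem:rat}, then $w_i=f(w_j)$.
\item If $\tau_i$ is $\take(\tau_j,\kappa)$, then $w_i\in\Pre(w_j)$. If it is $\drop(\tau_j,\kappa)$, then $w_i\in\Suf(w_j)$.
\item If $\tau_i\in e$ is a conjunct, $w_i\in\Lang(e)$.
\end{enumerate}
By induction on $i$, each $w_i$ has the type of $\tau_i$. Let $\Delta=\Gamma\times\{1,\dots,n\}$, and let $c_i$ be the morphism $a\mapsto(a,i)$, which paints a word in colour $i$. The \emph{history} of a candidate is the word $c_1(w_1)\cdots c_n(w_n)$. Let $H\subseteq\Delta^*$ be the set of histories.

Take fresh integer variables $\mathbf{z}=(z_{a,i})_{(a,i)\in\Delta}$. Put $\ell_i=\sum_{a\in\Sigma}z_{a,i}$ if $\tau_i$ is a string term, and $\ell_i=z_{\dg,i}$ if it is a sequence term. When $\mathbf{z}$ is the Parikh image of a history, $\ell_i$ is the length of the string or sequence $w_i$. For an integer term or arithmetic conjunct $\alpha$, obtain $\alpha^\circ$ by replacing each outermost $\strlen(\tau_i)$ or $\seqlen(\tau_i)$ by $\ell_i$. Let $\theta$ be the conjunction of
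\[
\begin{array}{l@{\qquad}l}
\alpha^\circ & \text{for each arithmetic conjunct $\alpha$ of $\varphi$,}\\[2pt]
\ell_i=\clip(\kappa^\circ,\ell_j) & \text{whenever $\tau_i$ is $\take(\tau_j,\kappa)$,}\\[2pt]
\ell_i=\ell_j-\clip(\kappa^\circ,\ell_j) & \text{whenever $\tau_i$ is $\drop(\tau_j,\kappa)$.}
\end{array}
\]
Since $\min$ and $\max$ are definable in LIA, $\theta$ is an LIA formula in $\mathbf{z}$ and the integer variables of $\varphi$.

\begin{proposition}\label{prop:counts}
The normal formula $\varphi$ has a solution if and only if $\theta$ has a solution with $\mathbf{z}\in\Psi(H)$.
\end{proposition}

\begin{proof}
Under a solution of $\varphi$, the values of $\tau_1,\dots,\tau_n$ form a candidate. The Parikh image of its history, together with the values of the integer variables, satisfies~$\theta$.

Conversely, take a solution of $\theta$ in which $\mathbf{z}$ comes from a candidate $(w_1,\dots,w_n)$. Keep the values of the integer variables, and assign $w_i$ to each $\tau_i$ that is a variable. We claim that every $\tau_i$ evaluates to $w_i$, and every integer term $\kappa$ of $\varphi$ to the value of $\kappa^\circ$. Use induction on the size of the term. Constants, variables, sums and differences are immediate. Length terms follow from the definition of $\ell_i$. Concatenation and the operations of Lemma~\ref{lem:rat} follow from conditions 3 and~4. If $\tau_i$ is $\take(\tau_j,\kappa)$, its value is, by induction, the unique prefix of $w_j$ with $\clip(\kappa^\circ,\ell_j)$ elements. By condition~5 and $\theta$, this prefix is $w_i$. The case of $\drop$ is the same, with suffixes. This proves the claim.

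Now the equalities of $\varphi$ hold by condition~2, its membership constraints by condition~6, and its arithmetic conjuncts by $\theta$.\qed
\end{proof}

\subsection{Computing the letter counts}\label{sec:append}

For a language $L$ and a transducer $T$, both over $\Delta$, define the \emph{append step}
\[
L\triangleleft T=\{wv\mid w\in L,\ v\in T(w)\}.
\]

\begin{lemma}\label{lem:history}
One can compute transducers $T_1,\dots,T_m$ such that $H$ is obtained from $\{\varepsilon\}$ by the append steps with $T_1,\dots,T_m$, in this order.
\end{lemma}

\begin{proof}
Let the morphism $\pi_j\colon\Delta^*\to\Gamma^*$ send $(a,j)$ to $a$ and erase all other colours. It recovers $w_j$ from the word written so far. For $i=1,\dots,n$, append $c_i(w_i)$ as follows, noting that the indices $j,k$ in conditions 1--5 are smaller than $i$.

Condition~1 says $w_i\in K$ for a regular $K$; use $\Delta^*\times c_i(K)$. Conditions 2, 4 and~5 say $w_i\in R(w_j)$ for a rational $R$; use $c_i\circ R\circ\pi_j$. For condition~3 use two steps, first $c_i\circ\pi_j$ and then $c_i\circ\pi_k$. At the end, for each conjunct $\tau_i\in e$, use $\pi_i^{-1}(\Lang(e))\times\varepsilon$, which appends nothing and discards the words that violate condition~6. All these relations are rational by (F1).\qed
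\end{proof}

\begin{lemma}\label{lem:append}
Given transducers $T_1,\dots,T_m$, put $L_0=\{\varepsilon\}$ and $L_i=L_{i-1}\triangleleft T_i$. One can compute a regular language $K$ with $\Psi(K)=\Psi(L_m)$.
\end{lemma}

\begin{proof}
Given transducers $S$ and $T$, we construct a transducer $S'$ such that
\begin{equation}\label{eq:fold}
\Psi(S'(L))=\Psi(S(L\triangleleft T))\qquad\text{for every language } L .
\end{equation}
This suffices. Start with the identity $S_m$, and let $S_{i-1}$ be the transducer $S'$ for $S_i$ and $T_i$. Then $\Psi(L_m)=\Psi(S_m(L_m))=\dots=\Psi(S_0(L_0))$, and $K=S_0(L_0)$ is regular by (F1).

For a state $q$ of $S$, let $A_q$ be $S$ with $q$ as its only final state. Let $B_q$ be a transducer for the composition that applies $T$ and then $S$ with $q$ as its only initial state. An accepting run of $S$ on $wv$ can be cut between $w$ and $v$, and two runs that meet in a state can be glued. Hence
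\[
S(\{w\}\triangleleft T)=\bigcup_q A_q(w)\cdot B_q(w).
\]
Both factors read the same word $w$, so we run them together. The states of the product $P_q$ are pairs of a state of $A_q$ and a state of $B_q$. A pair is initial, or final, if both components are. On a letter, both components take a transition that reads it, and $P_q$ outputs their two outputs one after the other. Either component may also take a transition that reads $\varepsilon$, with its output, while the other waits.

An accepting run of $P_q$ on $w$ projects to accepting runs of $A_q$ and $B_q$ on $w$, and any two such runs can be merged into a run of $P_q$. The output of $P_q$ is an interleaving of their outputs. So $\Psi(P_q(w))=\Psi(A_q(w)\cdot B_q(w))$, and the disjoint union $S'$ of the $P_q$ satisfies~\eqref{eq:fold}.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Make the formula normal by Proposition~\ref{prop:normal}. Lemmas \ref{lem:history} and~\ref{lem:append} give a regular language $K$ with $\Psi(K)=\Psi(H)$. By Proposition~\ref{prop:counts}, the formula has a solution if and only if $\theta\wedge\mathbf{z}\in\Psi(K)$ does. This is decidable by (F2).\qed
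\end{proof}

\begin{remark}
The introduction of~\cite{HCRSW} also names string operations that are absent from the grammar of $\SeqStr$. The proof accommodates them in the form they have in~\cite{CHH20}. Any function given by a transducer can be added to condition~4. This includes $\mathsf{replaceAll}$ with a constant replacement $v$, which is $\opjoin_v\circ\opsplit_e$. Substrings are expressed by $\take$ and $\drop$ on strings, with $\Sigma^*$ in place of $\Seq$ in $\Pre$ and $\Suf$. For $\mathsf{indexOf}$ of a constant $v\ne\varepsilon$ in $x$ from position $i$, put $s=\opsplit_v(\drop(x,i))$; the result is $-1$ if $\seqlen(s)=1$, and $\max(i,0)+\strlen(\opnth(s,0))$ otherwise. For reversal, allow append steps in which $T$ reads $w$ backwards. In Lemma~\ref{lem:append}, reverse the transitions of $B_q$ and exchange its initial and final states. It then reads $w$ forwards and produces the same letter counts.
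\end{remark}

\section{Related work}\label{sec:related}

\noindent\textbf{Sequence theories.}
The logic and Theorem~\ref{thm:main} are from Hu et al.~\cite{HCRSW}, who also provide a solver. We keep two of their ideas: encoding a sequence with a separator, and treating filter, join, split and match operations as transductions. Their encoding has an additional leading separator, which we omit so that concatenation is preserved exactly. Je\.z et al.~\cite{JLMR} study sequences over an infinite element domain by means of parametric automata.

\smallskip
\noindent\textbf{String constraint solving.}
The closest earlier result is that of Lin and Barcel\'o~\cite{LB16}, who proved decidability, with an exponential space bound, for straight-line string constraints with concatenation, transducers and letter counting. After the reductions of Sections~\ref{sec:enc} and~\ref{sec:counts} one could finish by citing their theorem. Section~\ref{sec:append} proves directly what is needed. Abdulla et al.~\cite{AADHJ} decide the larger chain-free fragment by eliminating concatenation, forming a multi-tape automaton and taking its Parikh image. Chen et al.~\cite{CHH20} introduced the cost-enriched pre-images on which~\cite{HCRSW} builds. Cutting a run at a guessed state and forming products are standard in this line of work. With a single history word, each of these is described once and no system of constraints has to be maintained. Expressing a substring by a factorization with length constraints is also common practice in string solvers.

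\smallskip
\noindent\textbf{Formal language theory.}
Lemma~\ref{lem:append} is an instance of the known principle that bounded copying preserves semilinearity, and we do not claim its statement as new. See Ginsburg and Spanier~\cite{GS71} on homomorphic replication, and Courcelle~\cite{Cou94} on monadic second-order transductions. Guessing a position and checking it afterwards by counting is the method behind the equivalence tests of Gurari~\cite{Gur82} and of Engelfriet and Maneth~\cite{EM06}. The proof of Lemma~\ref{lem:rat} marks matches freely and excludes the markings that are not leftmost-longest by a regular condition. This is the idea of Karttunen's directed replacement~\cite{Kar96}.

\section{Conclusion}\label{sec:conc}

The decidability of $\SLfrag$ follows from two facts: a prefix or suffix is determined by its length, and two passes over a word can be merged when only letter counts matter. The procedure is not meant for implementation, since Lemma~\ref{lem:append} may roughly cube the number of states at each step. For solving constraints in practice, we refer to the solver of~\cite{HCRSW}.

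\begin{thebibliography}{13}

\bibitem{AADHJ}
P.~A. Abdulla, M.~F. Atig, B.~P. Diep, L.~Hol\'{\i}k, and P.~Jank\r{u}.
Chain-free string constraints.
In \emph{ATVA}, 2019. Extended version: arXiv:2307.03970.

\bibitem{Berstel}
J.~Berstel.
\emph{Transductions and Context-Free Languages}.
Teubner, 1979.

\bibitem{CHH20}
T.~Chen, M.~Hague, J.~He, D.~Hu, A.~W. Lin, P.~R\"ummer, and Z.~Wu.
A decision procedure for path feasibility of string manipulating programs with integer data type.
In \emph{ATVA}, 2020. arXiv:2007.06913.

\bibitem{Cou94}
B.~Courcelle.
Monadic second-order definable graph transductions: a survey.
\emph{Theoret. Comput. Sci.}, 126:53--75, 1994.

\bibitem{EM06}
J.~Engelfriet and S.~Maneth.
The equivalence problem for deterministic MSO tree transducers is decidable.
\emph{Inform. Process. Lett.}, 100(5):206--212, 2006. arXiv:cs/0506014.

\bibitem{GS71}
S.~Ginsburg and E.~H. Spanier.
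AFL with the semilinear property.
\emph{J. Comput. Syst. Sci.}, 5(4):365--396, 1971.

\bibitem{Gur82}
E.~M. Gurari.
The equivalence problem for deterministic two-way sequential transducers is decidable.
\emph{SIAM J. Comput.}, 11(3):448--452, 1982.

\bibitem{HCRSW}
D.~Hu, T.~Chen, P.~R\"ummer, F.~Song, and Z.~Wu.
Decision procedure for a theory of string sequences.
arXiv:2509.00948, 2025.

\bibitem{JLMR}
A.~Je\.z, A.~W. Lin, O.~Markgraf, and P.~R\"ummer.
Decision procedures for sequence theories.
In \emph{CAV (2)}, pages 18--40, 2023.

\bibitem{Kar96}
L.~Karttunen.
Directed replacement.
In \emph{ACL}, pages 108--115, 1996.

\bibitem{LB16}
A.~W. Lin and P.~Barcel\'o.
String solving with word equations and transducers: towards a logic for analysing mutation XSS.
In \emph{POPL}, 2016. Full version: arXiv:1511.01633.

\bibitem{Parikh}
R.~J. Parikh.
On context-free languages.
\emph{J. ACM}, 13(4):570--581, 1966.

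\bibitem{Presburger}
M.~Presburger.
\"Uber die Vollst\"andigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt.
In \emph{Comptes Rendus du I Congr\`es des Math\'ematiciens des Pays Slaves}, pages 92--101, Warsaw, 1929.

\end{thebibliography}

\end{document}
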